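# A short proof of asymptotic normality in functional regression with known eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ruymgaart, Wang and Wei (2013) give the Gaussian limit of a Tikhonov estimator in functional linear regression when the eigenvectors of the covariance operator are known. In their theorem the observations are i.i.d., the regularization parameter is fixed, the regressor has a finite fourth moment, and the error is centered, square integrable and independent of the regressor. We prove this theorem from one linear equation and one application of the central limit theorem in Hilbert space. No functional calculus, perturbation expansion or delta-method is used, and the eigenvalues need not be distinct. The limits of their test statistic under a linear hypothesis and under local alternatives follow. For Gaussian regressors we correct a series expansion of the limit and show that the scale of the null distribution is the variance of the response.

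*Keywords and phrases:* Functional regression, Tikhonov regularization, stationary regressor, central limit theorem, linear hypotheses.

## 1. Introduction

In functional linear regression a real response depends linearly on a random element of a Hilbert space. Estimating the regression function requires a regularized inverse of the covariance operator, and Hall and Horowitz [6] obtain convergence rates for the Tikhonov choice. Johannes [7] and Comte and Johannes [2] treat periodic, second order stationary regressors. For these the trigonometric basis diagonalizes the covariance operator, and only the eigenvalues are unknown.

Ruymgaart, Wang and Wei [9] assume known eigenvectors in an abstract Hilbert space and keep the regularization parameter fixed. Their main result, Theorem 6.1, says that the estimator is asymptotically Gaussian around the regularized regression function, with a limit made up of three explicit terms. They split the error into three parts and prepare a delta-method for the nonlinear one. That method rests on contour integrals of resolvents and on a Fréchet derivative with a remainder bound (see also Cupidon et al. [3]). For the remaining argument they refer to the similar proof in Ruymgaart et al. [10]. We know of no other proof of the theorem.

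The purpose of this note is to show that neither the splitting nor the operator calculus is needed. The estimation error solves a linear equation whose right side is exactly linear in the sampling errors of two covariances. We use this equation twice, first to bound the error and then to find its limit. The three terms come from regrouping that limit at the end. No assumption is added to those of [9], and the assumption of simple eigenvalues is dropped. This matters for the periodic stationary example, where the sine and cosine of each frequency share an eigenvalue [2].

Subtracting the population normal equation from the empirical one is a familiar device. Smale and Zhou [11] use it to bound the error of kernel ridge regression, and (4.3) below adapts their identity to the present estimator. Gaussian limits under a nonvanishing penalty are obtained for kernel methods by Hable [5] and by Vayness and Sangnier [12]. Montiel Olea et al. [8] treat finite dimensional ridge regression with local coefficients by elementary arguments. These papers concern minimizers of a penalized empirical risk. They do not cover the estimator of [9], which inverts only the diagonal of the sample covariance operator.

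Section 2 contains the assumptions. The proof of the main theorem consists of Lemma 3.1 in Section 3, Lemma 4.1 in Section 4, and a few lines in Section 5. The rest of Section 5 makes the limit explicit, and Section 6 treats the testing problem.

## 2. The model and some notation

Let $\mathbb H$ be a real, separable, infinite dimensional Hilbert space. The data $(X_i,\eta_i)$, $i=1,\dots,n$, are independent copies of $(X,\eta)$, where

$$\eta=\alpha+\langle X,f\rangle+\epsilon,\qquad \alpha\in\mathbb R,\quad f\in\mathbb H. \tag{2.1}$$

Put $Y=X-\mathbb EX$ and $\Sigma=\mathbb E\,Y\otimes Y$, with $(a\otimes b)x=\langle x,b\rangle a$. A bar denotes a sample mean.

**Assumption 2.1.** We have $\mathbb E\|X\|^4<\infty$. The error $\epsilon$ is independent of $X$, with $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2=v^2\in[0,\infty)$. For a known orthonormal basis $p_1,p_2,\dots$ of $\mathbb H$,

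$$\Sigma=\sum_k\sigma_k^2\,p_k\otimes p_k,\qquad \sigma_k>0 .$$

This assumption is in force throughout, and $\delta>0$ is fixed. We write $R=(\delta I+\Sigma)^{-1}$.

Let $\mathcal L_{HS}$ be the separable Hilbert space of Hilbert–Schmidt operators on $\mathbb H$. Recall that $\|Ux\|\le\|U\|_{HS}\|x\|$ and $\|a\otimes b\|_{HS}=\|a\|\,\|b\|$. Taking the diagonal,

$$\mathcal PU=\sum_k\langle Up_k,p_k\rangle\,p_k\otimes p_k,$$

is an orthogonal projection in $\mathcal L_{HS}$, and $\mathcal P\Sigma=\Sigma$. We set $\mathcal P^\perp U=U-\mathcal PU$.

Besides Slutsky's lemma and the continuous mapping theorem, the main proof uses one classical result [1, Theorem 2.7].

**Central limit theorem.** *If $\xi_1,\xi_2,\dots$ are i.i.d. in a real separable Hilbert space, with $\mathbb E\xi_1=0$ and $\mathbb E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in distribution to a centered Gaussian element with the covariance of $\xi_1$.*

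## 3. The sample covariances

Define

$$\widehat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X),\qquad 
G_n=\sqrt n\,(\widehat\Sigma-\Sigma),\qquad 
e_n=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i(X_i-\bar X).$$

Let $\mathcal G_\Sigma$ be a centered Gaussian element of $\mathcal L_{HS}$ with the covariance of $Y\otimes Y$. Let

$$\mathcal G_0=\sum_k v\sigma_kZ_k'\,p_k,$$

where the $Z_k'$ are i.i.d. standard normal and independent of $\mathcal G_\Sigma$. The convergence of $G_n$ alone is classical [4].

**Lemma 3.1.** *We have $(G_n,e_n)\xrightarrow{d}(\mathcal G_\Sigma,\mathcal G_0)$ in $\mathcal L_{HS}\oplus\mathbb H$.*

*Proof.* Since $X_i-\bar X=Y_i-\bar Y$,

$$(G_n,e_n)=\frac1{\sqrt n}\sum_{i=1}^n\big(Y_i\otimes Y_i-\Sigma,\ \epsilon_iY_i\big)-\sqrt n\,\big(\bar Y\otimes\bar Y,\ \bar\epsilon\,\bar Y\big).$$

The last term tends to zero in probability, because $\mathbb E\|\bar Y\|^2$ and $\mathbb E\bar\epsilon^2$ are $O(1/n)$. The summands are i.i.d., centered and square integrable by Assumption 2.1, so the central limit theorem applies.

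The second component of a summand has covariance $v^2\Sigma$, as does $\mathcal G_0$. It is uncorrelated with the first component, since $\epsilon$ is centered and independent of $Y$. The two components of the Gaussian limit are therefore independent. □

## 4. The estimator and its error equation

As in [9], the eigenvalues and the covariance operator are estimated by

$$\widehat\sigma_k^2=\frac1n\sum_{i=1}^n\langle X_i-\bar X,p_k\rangle^2=\langle\widehat\Sigma p_k,p_k\rangle,\qquad 
\widetilde\Sigma=\sum_k\widehat\sigma_k^2\,p_k\otimes p_k=\mathcal P\widehat\Sigma .$$

Thus $\widetilde\Sigma$ is nonnegative and

$$\widetilde\Sigma-\Sigma=n^{-1/2}\,\mathcal PG_n. \tag{4.1}$$

The estimator and its target are

$$\widetilde f_\delta=(\delta I+\widetilde\Sigma)^{-1}\,\frac1n\sum_{i=1}^n\eta_i(X_i-\bar X),\qquad 
f_\delta=R\Sigma f=f-\delta Rf. \tag{4.2}$$

Our tilde replaces the double hat of [9].

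**Lemma 4.1.** *The error $\Delta_n=\sqrt n\,(\widetilde f_\delta-f_\delta)$ satisfies*

$$(\delta I+\widetilde\Sigma)\Delta_n=W_n,\qquad\text{where}\quad W_n=G_nf-(\mathcal PG_n)f_\delta+e_n. \tag{4.3}$$

*Proof.* By (2.1) and $\sum_i(X_i-\bar X)=0$,

$$(\delta I+\widetilde\Sigma)\widetilde f_\delta=\widehat\Sigma f+n^{-1/2}e_n .$$

By (4.1) and $(\delta I+\Sigma)f_\delta=\Sigma f$,

$$(\delta I+\widetilde\Sigma)f_\delta=\Sigma f+n^{-1/2}(\mathcal PG_n)f_\delta .$$

Subtract and multiply by $\sqrt n$. □

## 5. The limiting distribution

The following is Theorem 6.1 of [9].

**Theorem 5.1.** *Under Assumption 2.1, for every $f\in\mathbb H$ and every fixed $\delta>0$,*

$$\sqrt n\,(\widetilde f_\delta-f_\delta)\xrightarrow{d}\mathcal H(f)=\mathcal H_1(f)+\mathcal H_2(f)+\mathcal H_3\qquad\text{in }\mathbb H,$$

*where*

$$\mathcal H_1(f)=R(\mathcal P^\perp\mathcal G_\Sigma)f,\qquad 
\mathcal H_2(f)=\delta R(\mathcal P\mathcal G_\Sigma)Rf,\qquad 
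\mathcal H_3=R\,\mathcal G_0 .$$

*These elements are centered and jointly Gaussian, and $\mathcal H_3$ is independent of $(\mathcal H_1(f),\mathcal H_2(f))$.*

*Proof.* The vector $W_n$ is a fixed bounded linear function of $(G_n,e_n)$. Hence Lemma 3.1 gives

$$W_n\xrightarrow{d}W=\mathcal G_\Sigma f-(\mathcal P\mathcal G_\Sigma)f_\delta+\mathcal G_0 .$$

Because $\widetilde\Sigma\ge0$, equation (4.3) implies $\|\Delta_n\|\le\|W_n\|/\delta=O_p(1)$. By (4.1), the same equation then reads

$$(\delta I+\Sigma)\Delta_n=W_n-n^{-1/2}(\mathcal PG_n)\Delta_n=W_n+O_p(n^{-1/2}).$$

Therefore $\Delta_n\xrightarrow{d}RW$. Substituting $f_\delta=f-\delta Rf$ in $W$ gives $RW=\mathcal H_1(f)+\mathcal H_2(f)+\mathcal H_3$. The first two terms are bounded linear functions of $\mathcal G_\Sigma$, and the third is one of $\mathcal G_0$. This proves the last assertion. □

To compare notation, let $\varphi_1(z)=1/(\delta+z)$, $\varphi_2(z)=z/(\delta+z)$ and $P_k=p_k\otimes p_k$. Then $R=\varphi_1(\Sigma)$, and since $\varphi_2'(z)=\delta/(\delta+z)^2$,

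$$\delta R(\mathcal P\mathcal G_\Sigma)R=\sum_k\varphi_2'(\sigma_k^2)\,P_k(\mathcal P\mathcal G_\Sigma)P_k .$$

The right side is the operator denoted by $\dot\varphi_{2,\Sigma}(\mathcal P\mathcal G_\Sigma)$ in [9, (5.5)]. So our three terms are exactly those of [9, (6.2)].

**Remark 5.1.** The proof does not use that $\widetilde\Sigma$ commutes with $\Sigma$. It only needs $\mathcal P$ to be bounded and linear, with $\mathcal P\Sigma=\Sigma$ and $\mathcal P\widehat\Sigma\ge0$. Taking the identity for $\mathcal P$ gives the limit $\delta R\mathcal G_\Sigma Rf+R\mathcal G_0$ for the ordinary Tikhonov estimator studied in [10], without knowledge of the eigenvectors.

We next give the series of Theorems 6.2 and 6.3 in [9], the second with a correction. Write $\Gamma_{jk}=\langle\mathcal G_\Sigma p_k,p_j\rangle$.

**Corollary 5.1.** *The three terms have the expansions*

$$\mathcal H_1(f)=\sum_k\frac{\langle\mathcal G_\Sigma p_k,f\rangle-\Gamma_{kk}\langle f,p_k\rangle}{\delta+\sigma_k^2}\,p_k,\qquad
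\mathcal H_2(f)=\sum_k\frac{\delta\,\Gamma_{kk}\langle f,p_k\rangle}{(\delta+\sigma_k^2)^2}\,p_k,\qquad
\mathcal H_3=\sum_k\frac{v\sigma_kZ_k'}{\delta+\sigma_k^2}\,p_k .$$

*If $X$ is Gaussian, the three terms are mutually independent, and*

$$\mathcal H_1(f)=\sum_k\frac{\sigma_k}{\delta+\sigma_k^2}\Big(\sum_{j\ne k}\sigma_jZ_{jk}\langle f,p_j\rangle\Big)p_k,\qquad
\mathcal H_2(f)=\sum_k\frac{\sqrt2\,\delta\sigma_k^2}{(\delta+\sigma_k^2)^2}\,Z_{kk}\langle f,p_k\rangle\,p_k .$$

*Here $Z_{jk}=Z_{kj}$, and the $Z_{jk}$ with $j\le k$, together with the $Z_k'$, are i.i.d. standard normal.*

*Proof.* Put $y_k=\langle Y,p_k\rangle$. The $\Gamma_{jk}$ are centered, jointly normal, and have the covariances of the products $y_jy_k$. In particular $\Gamma_{jk}-\Gamma_{kj}$ has variance zero, so $\mathcal G_\Sigma$ is almost surely self-adjoint. Taking coordinates in Theorem 5.1 now gives the first three expansions.

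If $X$ is Gaussian, the $y_k$ are independent $N(0,\sigma_k^2)$. The products $y_jy_k$, $j\le k$, are then uncorrelated, with variance $\sigma_j^2\sigma_k^2$ for $j<k$ and $2\sigma_k^4$ for $j=k$. Set $Z_{jk}=\Gamma_{jk}/(\sigma_j\sigma_k)$ for $j\ne k$ and $Z_{kk}=\Gamma_{kk}/(\sqrt2\sigma_k^2)$, and substitute. The three terms depend on disjoint sets of independent variables. □

**Remark 5.2.** In (3.6) and Theorem 6.3 of [9], the variables $Z_{jk}$ and $Z_{kj}$ are taken to be independent, which is incompatible with self-adjointness. The distinction affects the law of $\mathcal H_1(f)$. For Gaussian $X$, its coordinates $k\neq l$ have covariance

$$\frac{\sigma_k^2\sigma_l^2\,\langle f,p_k\rangle\langle f,p_l\rangle}{(\delta+\sigma_k^2)(\delta+\sigma_l^2)},$$

whereas independence would give zero. The null distribution found in [9] is not affected, as the next section shows.

## 6. Testing linear hypotheses

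### 6.1. The null hypothesis

Let $\mathbb M$ be the span of $p_1,\dots,p_m$, and let $Q$ be the orthogonal projection onto $\mathbb M^\perp$. The statistic proposed in [9] for $H_0:f\in\mathbb M$ is

$$S_n=n\|Q\widetilde f_\delta\|^2 .$$

Put

$$w_k=\frac{\sigma_k^2}{(\delta+\sigma_k^2)^2},\qquad \tau^2=v^2+\sum_{j\le m}\sigma_j^2\langle f,p_j\rangle^2,$$

and let $U_1,U_2,\dots$ be i.i.d. standard normal. The next result is (6.12) and Theorem 6.4 of [9].

**Theorem 6.1.** *Under $H_0$ we have $S_n\xrightarrow{d}\|Q(\mathcal H_1(f)+\mathcal H_3)\|^2$. If $X$ is Gaussian, this limit is distributed as $\tau^2\sum_{k>m}w_kU_k^2$.*

*Proof.* Under $H_0$ both $Qf_\delta$ and $Q\mathcal H_2(f)$ vanish, so the first claim follows from Theorem 5.1. For Gaussian $X$ and $k>m$, Corollary 5.1 gives

$$\langle\mathcal H_1(f)+\mathcal H_3,p_k\rangle=\sqrt{w_k}\,\Big(\sum_{j\le m}\sigma_j\langle f,p_j\rangle Z_{jk}+vZ_k'\Big). \tag{6.1}$$

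Different $k>m$ involve disjoint sets of independent variables. Hence the expressions in parentheses are i.i.d. $N(0,\tau^2)$. □

Under $H_0$ we have $\tau^2=\operatorname{Var}\eta$. The sample variance of the responses is therefore consistent for $\tau^2$, and neither $f$ nor $v^2$ has to be estimated.

Fix $\gamma\in(0,1)$. Let $c$ be the $(1-\gamma)$-quantile of $\sum_{k>m}w_kU_k^2$. Let $\widehat c$ be the same quantile computed with the weights $\widehat w_k=\widehat\sigma_k^2/(\delta+\widehat\sigma_k^2)^2$.

**Theorem 6.2.** *Suppose that $X$ is Gaussian, $H_0$ holds and $\tau>0$. If $\widehat\tau^2$ is any consistent estimator of $\tau^2$, for instance $n^{-1}\sum_i(\eta_i-\bar\eta)^2$, then $\mathbb P(S_n>\widehat\tau^2\,\widehat c)\to\gamma$.*

*Proof.* Each $n\widehat\sigma_k^2/\sigma_k^2$ has the $\chi^2_{n-1}$ distribution, and $s\mapsto s/(\delta+s)^2$ has Lipschitz constant $\delta^{-2}$ on $[0,\infty)$. Consequently

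$$\mathbb E\sum_k|\widehat w_k-w_k|\le\delta^{-2}\,(\operatorname{tr}\Sigma)\;\mathbb E\big|\chi^2_{n-1}/n-1\big|\to0 .$$

Convergence of weights in $\ell^1$ implies convergence in mean of the corresponding sums $\sum_{k>m}w_kU_k^2$.

The first term of the limiting sum has a positive density on $(0,\infty)$ and is independent of the others, which are nonnegative. So the limit law is continuous, and its distribution function is strictly increasing on its support, a half-line. The quantile is therefore continuous in the weights at $(w_k)$, and $\widehat c\to c$ in probability. Theorem 6.1 and Slutsky's lemma complete the proof. □

**Remark 6.1.** The test in Theorem 6.5 of [9] has this form, with $\widehat\tau^2$ built from estimators of $f$ and $v^2$. Theorem 6.2 covers it whenever that $\widehat\tau^2$ is consistent, which we do not assert. The estimator of $v^2$ printed there does not center the responses and is always at least $\bar\eta^2$, so it is inconsistent when $|\mathbb E\eta|>v$.

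### 6.2. Local alternatives

Now replace $f$ in (2.1) by $f+g/\sqrt n$, with $f,g\in\mathbb H$ fixed, and put $g_\delta=R\Sigma g$. The following contains Theorems 6.6 and 6.7 of [9].

**Theorem 6.3.** *Under these alternatives, $\sqrt n\,(\widetilde f_\delta-f_\delta)\xrightarrow{d}g_\delta+\mathcal H(f)$. If $f\in\mathbb M$ and $g\perp\mathbb M$, then*

$$S_n\xrightarrow{d}\|g_\delta+Q(\mathcal H_1(f)+\mathcal H_3)\|^2 .$$

*If in addition $X$ is Gaussian, this limit is distributed as $\sum_{k>m}w_k\big(\tau U_k+\sigma_k\langle g,p_k\rangle\big)^2$.*

*Proof.* The estimator is linear in the responses. It is thus the estimator at parameter $f$ plus $n^{-1/2}\widetilde g_\delta$, where $\widetilde g_\delta$ is computed from the error-free responses $\langle X_i,g\rangle$. Theorem 5.1 with parameter $g$ and $v=0$ shows that $\widetilde g_\delta\to g_\delta$ in probability. The same theorem with parameter $f$ then gives the first claim.

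For the second claim, apply $Q$ and use $Qf_\delta=Q\mathcal H_2(f)=0$ and $Qg_\delta=g_\delta$. For the third, add $\langle g_\delta,p_k\rangle=\sqrt{w_k}\,\sigma_k\langle g,p_k\rangle$ to (6.1). □
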